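# Capacity of Clustered Distributed Storage under Random Failures

Claude

*Autonomous unpublished manuscript*

***Abstract*—The capacity of clustered distributed storage obtained by Sohn, Choi, Yoon and Moon is set by a failure sequence that visits the clusters in rotation. This paper asks whether that bottleneck still governs the system when nodes fail at random. The setting is functional repair under independent Poisson failures, with a fixed cluster size $m\ge2$, a fixed rate $R=k/n$ and a growing number of clusters. The capacity per node, with vanishing error probability, is shown to equal the value of an optimization problem on a single cluster. Below it the file survives for an exponentially long time, and above it retrieval fails in bounded time. When all data collectors must succeed together, the capacity at an interior point of the storage–bandwidth trade-off exceeds the worst-case value if and only if $R$ is above an explicit threshold that depends on the point. For a collector fixed in advance, it does so at every rate. Closed forms are given for a fixed collector in a low-storage range, and asymptotically for both criteria when clusters are large, the rate is high, intra-cluster bandwidth is unrestricted and cross-cluster bandwidth is small.**

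## I. Introduction

A distributed storage system (DSS) spreads a file over $n$ nodes so that any $k$ of them can recover it, and rebuilds failed nodes from the survivors. Dimakis et al. [1] determined the largest file that withstands every sequence of failures. Sohn, Choi, Yoon and Moon [2], [3] extended this result to systems divided into clusters, where a newcomer downloads more from a helper in its own cluster than from a helper elsewhere.

Clustering makes the order of failures matter. In [1], any $k$ distinct failures produce the minimum cut. In [2], the minimum is found by filling the data collector with whole clusters and then letting these clusters fail one node at a time in rotation, which is called the *vertical ordering*. Independent failures rarely produce such a pattern. On the other hand, there are exponentially many data collectors, and the pattern has to appear for only one of them. It is therefore unclear whether the formula of [2] describes a system whose failures are random.

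*Main Contributions:* We keep the repair process of [2], let nodes fail as independent Poisson processes, and let the number of clusters grow. Two reliability criteria are considered: success of all collectors together, and success of each collector fixed in advance.

- For both criteria, the capacity per node is the value of a single-cluster optimization problem, and a strong converse holds (Theorem 1).
- At interior points of the trade-off, the formula of [2] remains the all-collector capacity exactly when $R$ is at most an explicit threshold. The fixed-collector capacity at these points is always strictly larger than that formula (Theorem 2). If one node per cluster is limited by bandwidth, the threshold is $(1-1/m)^{m-1}$, which lies between $1/e$ and $1/2$.
- In a low-storage range, the fixed-collector capacity has a closed form in which order statistics replace the vertical ordering (Theorem 3). This form can fail at high rates, because cuts that pass through already failed nodes become cheaper.
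- We evaluate those cuts for large clusters at high rate, with unrestricted intra-cluster bandwidth and small cross-cluster bandwidth (Theorem 4). In this regime, a worst-case design needs more cross-cluster traffic by a factor that tends to $3/2$ as $n-k$ becomes small relative to the number of clusters.

*Related works:* The closest work is that of Elishco and Barg [4], whose Poisson failure model we adopt. They observed that randomness gives no gain in the homogeneous model, and bounded the gain for two classes of helper nodes. They take storage to be unconstrained, vary the downloads over time under an average constraint, and work with cuts that depend only on the order of the latest failures. Here the system is clustered, storage is finite, every repair obeys the same budget, and cuts extend over the entire history.

Random failures were also studied for peer-to-peer replenishment in [5], where exponential lifetimes were obtained, and for an unrestricted repairer in [6]. Other clustered models, such as [7] and [8], were analyzed under worst-case failures.

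*Organization:* Section II recalls the worst-case capacity, and Section III defines the random model. Section IV obtains the capacity and the rate threshold. Section V computes the size of the gain, and Section VI concludes.

## II. Background

### A. Clustered DSS and Its Worst-Case Capacity

There are $L$ clusters of $m\ge2$ nodes, so $n=mL$. Each node stores $\alpha$. A newcomer downloads $\beta_I=\gamma_I/(m-1)$ from each other node of its cluster and $\beta_c=\gamma_c/(n-m)$ from each remaining node. Repair is functional. We fix $m$, $R\in(0,1)$ and $\alpha,\gamma_I,\gamma_c>0$, set $k=\lceil Rn\rceil$, and let $L\to\infty$. In particular, $\beta_I\ge\beta_c$ for large $L$.

Select $k$ nodes by filling one cluster after another, and order them in rounds, taking one remaining node from each cluster per round. Let $a_i$ count the other nodes in the cluster of the $i$th node that do not precede it. By [2], [3, Theorem 1], the smallest min-cut over all failure sequences and collectors is

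$$\mathcal C=\sum_{i=1}^k\min\{\alpha,\ a_i\beta_I+(n-i-a_i)\beta_c\}.$$

Put $\chi(u)=\gamma_c(1-R+Ru)$. Reading the sum backwards as a Riemann sum, $\mathcal C/n$ tends to

$$c_{\rm wc}=R\int_0^1\min\{\alpha,\ \lfloor mu\rfloor\beta_I+\chi(u)\}\,du. \tag{1}$$

Let $u^*$ be the length of the interval on which the integrand is below $\alpha$, and let

$$x=mu^*.$$

Thus $x$ is the average number of bandwidth-limited nodes per selected cluster. The parameters are called *interior* if $0<x<m$, or equivalently if $(1-R)\gamma_c<\alpha<\gamma_I+\gamma_c$.

### B. Cuts of the Information Flow Graph

A *version* is one incarnation of a node. It is born at a repair, or at time $0$, and dies at the next failure of that node. In the information flow graph [1], a version has an input vertex and an output vertex, joined by an edge of capacity $\alpha$. Its input vertex receives the repair edges.

For a set $Z$ of versions, let $\omega_v(Z)$ be the total capacity of the repair edges entering $v$ from versions outside $Z$. For an initial version, put $\omega_v=\infty$. Define

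$$\operatorname{cost}(Z)=\sum_{v\in Z}\min\{\alpha,\omega_v(Z)\}. \tag{2}$$

Let $\mu(S,t)$ be the min-cut between the source and a collector that contacts the $k$-set $S$ at time $t$. Then $\mu(S,t)$ is the minimum of (2) over sets $Z$ of versions born by time $t$ that contain the live versions of $S$. To see this, let $Z$ list the output vertices on the collector's side, and place each input vertex on its cheaper side. Note that adding a version to $Z$ adds a term of at most $\alpha$ and increases no other term.

## III. System Model

### A. Random Failures

Each node fails at the points of an independent Poisson process of rate $1$ and is repaired immediately. As in [2], we measure storable data by min-cuts. A file larger than $\mu(S,t)$ cannot be delivered. A smaller file is delivered with high probability by random linear network coding [9], which needs no knowledge of future failures. The field size may depend on $n$ and on the time horizon.

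### B. Problem Formulation

**Definition 1.** For a file of size $cn$ and a horizon $T$, let

$$P_{\rm all}=\Pr\{\mu(S,t)\ge cn\text{ for all }S\text{ and all }t\le T\},$$

$$P_{\rm each}=\min_S\Pr\{\mu(S,t)\ge cn\text{ for all }t\le T\}.$$

The *all-collector capacity* $c_{\rm all}$ is the supremum of the values $c$ for which $P_{\rm all}\to1$ as $L\to\infty$, for every fixed $T$. The *fixed-collector capacity* $c_{\rm each}$ is defined in the same way from $P_{\rm each}$.

The first criterion is the any-$k$-out-of-$n$ property of [2]. The second is appropriate when the set of reachable nodes is arbitrary but unrelated to past failures. Clearly $c_{\rm wc}\le c_{\rm all}\le c_{\rm each}$.

## IV. Capacity under Random Failures

### A. Cut Rules and the Capacity Expression

Consider one cluster, and measure *age* backwards from the time of retrieval. Its history $\xi$ consists of $m$ independent unit-rate Poisson processes on $[0,\infty)$. A version $v$ is alive at the ages in $[d_v,b_v)$, where $b_v$ is its birth age and $d_v$ its death age. It is *current* if $d_v=0$. The *density* of a random set of versions or nodes is its expected size divided by $m$. Write $[m]=\{1,\dots,m\}$.

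**Definition 2.** A *cut rule* is a random pair $(\sigma,Z)$, jointly distributed with $\xi$, with the following properties:

- $\sigma\subseteq[m]$ has density at least $R$;
- $Z$ is a set of versions that contains the current versions of the nodes in $\sigma$;
- the death ages in $Z$ are bounded by a constant.

The rule is *blind* if $\sigma$ is independent of $\xi$.

By replacing $\sigma$ with $\emptyset$ on an independent event, we may assume that its density is exactly $R$. Let $F_Z(a)$ be the density of the versions of $Z$ alive at age $a$. This function is $1$-Lipschitz, since nodes fail at rate $1$. Let $h_v$ count the other nodes of the cluster whose versions at age $b_v$ lie outside $Z$. The *value* of the rule is

$$\Phi(Z)=\frac1m\,\mathbb E\sum_{v\in Z}\min\{\alpha,\ h_v\beta_I+\gamma_c(1-F_Z(b_v))\}. \tag{3}$$

**Theorem 1.** *The capacity $c_{\rm all}$ is the infimum of $\Phi$ over all cut rules, and $c_{\rm each}$ is the infimum over blind rules. For either criterion, if $c$ is below the capacity, there is $\eta>0$ such that the success probability with $T=e^{\eta n}$ is at least $1-e^{-\eta n}$ for large $L$. If $c$ is above the capacity, the success probability tends to $0$ for some fixed $T$.*

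*Proof.* Extend the failure processes to negative times, and identify the initial versions with those alive at time $0$. Their true cost $\alpha$ is at least their cost in the extended graph.

*Converse.* Take a rule with $\Phi(Z)<c$ and death ages at most $T_1$. Choose $T>T_1$ with $\Phi(Z)+\alpha e^{-(T-T_1)}<c$. Apply independent copies of the rule to the $L$ clusters, with ages measured from time $T$. Chosen versions born before time $0$ have density at most $e^{-(T-T_1)}$.

For any other chosen version $v$, the cross-cluster part of $\omega_v$ is an average over $L-1$ independent clusters. Given the cluster of $v$, its expected distance from $\gamma_c(1-F_Z(b_v))$ is at most $\gamma_c/\sqrt{L-1}$. By the law of large numbers, the total cost is at most $(\Phi(Z)+\alpha e^{-(T-T_1)}+o(1))n$ with probability tending to $1$.

With probability tending to $1$, the copies of $\sigma$ cover at least $k-o(n)$ nodes. Choose a $k$-set $S$, as a function of these copies, with only $o(n)$ uncovered nodes. Adding their versions costs $o(n)$, so $\Pr\{\mu(S,T)<cn\}\to1$. If the rule is blind, $S$ is independent of the failures, and by averaging the same holds for a deterministic $S$.

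*Achievability.* Let $c^*\le\alpha$ be the relevant infimum, and fix a small $\varepsilon>0$. Put

$$K=1+\frac{\alpha}{\min\{\alpha,\varepsilon\gamma_c/2\}},\qquad \varepsilon'=\frac{\varepsilon}{K},\qquad A=\lceil\ln(1/\varepsilon)\rceil.$$

Divide the ages up to $(\lceil K/\varepsilon\rceil+1)A$ into bins of width $\delta\le\varepsilon'$, with $1/\delta$ an integer. Take $\delta$ so small that, with probability at least $1-\varepsilon'$, no bin contains two failures of a given cluster. The *type* of a cluster records the number of failures of each node in each bin, capped at $2$.

Call a time in $\delta\mathbb Z$ *typical* if the empirical law of the $L$ types is within $\varepsilon'$ of the true law in total variation. For a fixed collector $S$, require instead that the empirical law of the pairs $(S\cap\text{cluster},\text{type})$ be within $\varepsilon'$ of the product of its first marginal and the true law. There are finitely many types. By Hoeffding's inequality and a union bound, there is $\eta>0$, independent of $S$, such that for large $L$ all grid times in $[0,e^{\eta n}+1]$ are typical with probability at least $1-e^{-\eta n}$.

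Assume this event. Let $Z$ attain $\mu(S,t)\le\alpha n$, where $t\le e^{\eta n}$. We turn $Z$ into a rule in three steps.

*Step 1: bound the size of the cut.* Let $\tau$ be the first time in $[0,t]$ at which $Z$ contains at least $(1-\varepsilon)n$ live versions, or $\tau=t$ if there is none. Delete the versions born after $\tau$, which changes no remaining term. A version born in $(0,\tau)$ has at least $\varepsilon n-m$ cross-cluster helpers outside $Z$. For large $n$ it therefore costs at least $\min\{\alpha,\varepsilon\gamma_c/2\}$, and so $|Z|\le Kn$.

Measure ages from the first grid time at or after $\tau$. By typicality, at most $2\varepsilon'n$ nodes fail in any bin. Hence $Z$ contains the current versions of all but $3\varepsilon n$ nodes of $S$.

*Step 2: remove the remote past.* For some $1\le j\le\lceil K/\varepsilon\rceil$, at most $\varepsilon n$ versions of $Z$ have birth age in $(jA,(j+1)A]$. By typicality, at most $2\varepsilon n$ nodes have no failure in this interval. Thus at most $3\varepsilon n$ versions of $Z$ are alive at age $T_1=jA$. Charge $\alpha$ to each of them, and delete all versions with death age greater than $T_1$. The terms of versions with birth age below $T_1$ are unchanged.

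*Step 3: copy a random cluster.* Choose a cluster uniformly, and let $\sigma$ be its intersection with $S$. Couple it with a Poisson history $\xi$ so that, with probability at least $1-2\varepsilon'$, their types agree and no bin contains two failures. For a fixed collector, couple conditionally on $\sigma$, so that $\xi$ is independent of $\sigma$.

When the coupling succeeds, the failures up to age $T_1$ occur at the same nodes in the same order. Let $Z'$ then be the copy in $\xi$ of the cluster's part of $Z$. Otherwise let $Z'=\emptyset$.

Let $\hat F(a)$ be the fraction of the $n$ nodes whose version at age $a$ is in $Z$. At bin boundaries, $F_{Z'}\ge\hat F-2\varepsilon'$. Within a bin, $F_{Z'}$ varies by at most $\varepsilon'$ and $\hat F$ by at most $2\varepsilon'$. The cross-cluster part of $\omega_v$ is at least $\gamma_c(1-\hat F(b_v)-m/n)$. For $b_v<T_1$, copying preserves $h_v$, so it raises the term of $v$ by at most $6\varepsilon'\gamma_c$ when $n$ is large. There are at most $Kn$ such terms.

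Finally, add the missing current versions of $\sigma$, whose density is at most $5\varepsilon$. The result is a rule of the required kind, and therefore

$$c^*\le\mu(S,t)/n+8\varepsilon\alpha+6\varepsilon\gamma_c .$$

Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### B. Two Lemmas on Nearly Worst Cuts

Assume in this subsection that the parameters are interior. Split the storage as

$$\alpha_2=\chi(u^*),\qquad\alpha_1=\alpha-\alpha_2.$$

The definition of $u^*$ gives

$$(\lceil x\rceil-1)\beta_I\le\alpha_1\le\lfloor x\rfloor\beta_I. \tag{4}$$

Let $Y$ be a random set of versions of distinct nodes, with density $R$. Let $u(a)$ be $1/R$ times the density of its members with birth age below $a$. For $v\in Y$, put

$$u_v=u(b_v),\qquad g_v=m-1-|\{v'\in Y:b_{v'}>b_v\}|,$$

and define

$$\Lambda(Y)=\frac1m\,\mathbb E\sum_{v\in Y}\min\{\alpha,\ g_v\beta_I+\chi(u_v)\}.$$

If $Y$ consists of current versions, then $\Phi(Y)=\Lambda(Y)$. The first lemma refines the ordering and selection lemmas of [2], in the limit $L\to\infty$, by identifying the excess over the minimum.

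**Lemma 1.** *Write $p_v=g_v\beta_I-\alpha_1$, $q_v=\chi(u_v)-\alpha_2$ and $f(g)=\min\{\alpha_1,g\beta_I\}$. Then $\Lambda(Y)=c_{\rm wc}+\Delta_1+\Delta_2$, where*

$$\Delta_1=\frac1m\,\mathbb E\sum_{v\in Y:\ p_vq_v<0}\min\{|p_v|,|q_v|\}\ \ge0,$$

$$\Delta_2=\frac1m\,\mathbb E\Bigg[\sum_{g=m-|Y|}^{m-1}f(g)-\frac{|Y|}{m}\sum_{g=0}^{m-1}f(g)\Bigg]\ \ge0.$$

*Proof.* The difference $\min\{0,p+q\}-\min\{0,p\}-\min\{0,q\}$ equals $\min\{|p|,|q|\}$ if $pq<0$, and is zero otherwise. Hence

$$\Lambda(Y)=\Delta_1+\frac1m\,\mathbb E\sum_{v\in Y}\big(f(g_v)+\min\{\alpha_2,\chi(u_v)\}\big).$$

The $g_v$ take the values $m-|Y|,\dots,m-1$. Since $u(\cdot)$ is continuous, the members with $u_v\le s$ have density $Rs$ for $s\in[0,1]$. Therefore

$$\Lambda(Y)-\Delta_1-\Delta_2=R\int_0^1\big(f(\lfloor mu\rfloor)+\min\{\alpha_2,\chi(u)\}\big)\,du.$$

By (4), $\lfloor mu\rfloor\beta_I-\alpha_1$ and $\chi(u)-\alpha_2$ never have opposite signs, so the right side equals (1). Finally, $\Delta_2\ge0$ because $f$ is nondecreasing. ∎

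The oldest version of a node in $Z$ is called its *first entry*. The second lemma shows that a nearly worst cut makes almost no use of dead versions.

**Lemma 2.** *Let $(\sigma,Z)$ be a rule in which $\sigma$ has density $R$, and let $Y_\sigma$ be the set of current versions of $\sigma$. If $\Phi(Z)\le c_{\rm wc}+\varepsilon$, then $\Lambda(Y_\sigma)\le c_{\rm wc}+O(\varepsilon)$ as $\varepsilon\to0$, uniformly over rules.*

*Proof.* First entries have density at least $R$. Let $Y$ consist of those whose birth age exceeds a constant, chosen so that $Y$ has density $R$. For $v\in Y$, a node represented in $Z$ before the birth of $v$ has an older member of $Y$. Thus $h_v\ge g_v$ and $F_Z(b_v)\le R(1-u_v)$. So $Y$ contributes at least $\Lambda(Y)\ge c_{\rm wc}$ to (3).

Let $\nu$ be the density of $Z\setminus Y$, and put $\nu'=\min\{\nu,(1-R)/2\}$. The oldest members of $Z\setminus Y$, up to density $\nu'$, are born at ages where $F_Z\le R+\nu'$. Each costs at least $\lambda=\min\{\alpha,\gamma_c(1-R)/2\}$. Hence $\nu'\le\varepsilon/\lambda$, and $\nu=\nu'$ for small $\varepsilon$.

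The set $Z\setminus Y_\sigma$ also has density $\nu$. Deleting it changes $F_Z$ by at most $\nu$, and changes the numbers $h_v$ only on an event of probability at most $m\nu$. Therefore $\Lambda(Y_\sigma)\le\Phi(Z)+(\gamma_c+m\alpha)\nu$. ∎

### C. Main Theorem: The Rate Threshold

Write $B_y(p)=\binom my p^y(1-p)^{m-y}$, and define

$$R^*(x)=\begin{cases}\displaystyle\max_{0\le p\le1}\ \min\Big\{\frac{B_1(p)}{x},\ \frac{1-p}{1-x/m}\Big\},&0<x<1,\\[3mm]\displaystyle\max_{0\le p\le1}\ \min_{y\in\{\lfloor x\rfloor,\lceil x\rceil\}}\ \frac{B_y(p)}{1-|x-y|},&1\le x<m.\end{cases}$$

For integer $x$ this is $B_x(x/m)$. In particular, $R^*(1)=(1-1/m)^{m-1}$.

**Theorem 2.** *If the parameters are interior, then $c_{\rm each}>c_{\rm wc}$, and*

$$c_{\rm all}>c_{\rm wc}\quad\text{if and only if}\quad R>R^*(x).$$

*If they are not interior, the three capacities coincide.*

*Proof.* Consider first the blind rule that takes all $m$ current versions with probability $R$, and nothing otherwise. Its value is $R\alpha$ if $x=0$, and $R(\gamma_I/2+\gamma_c(1-R/2))$ if $x=m$. Both agree with (1), so assume $0<x<m$.

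Given an age $a^*$, call a node *young* if it has a failure at an age below $a^*$, and *old* otherwise. The number $N$ of young nodes is binomial with parameters $m$ and $p=1-e^{-a^*}$.

*No gain when $R\le R^*(x)$.* Choose $a^*$ so that $p$ attains the maximum in $R^*(x)$.

If $x\ge1$, then given $N=y$, take $\sigma=[m]$ with probability $R(1-|x-y|)^+/B_y(p)$, and $\sigma=\emptyset$ otherwise.

If $x<1$, take $\sigma=[m]$ on a subevent of $\{N=1\}$ of probability $Rx$. The old nodes selected there have density $Rx(1-1/m)\le R(1-x/m)$. Outside this subevent, select old nodes at random so that the selected old nodes have total density $R(1-x/m)$. This is possible because $R(1-x/m)\le1-p$.

In both cases $\sigma$ has density $R$, and its young part has density $Ru^*$. In $Y_\sigma$, young nodes have $u_v\le u^*$ and $g_v\le\lceil x\rceil-1$, while old nodes have $u_v\ge u^*$ and $g_v\ge\lfloor x\rfloor$. By (4), $\Delta_1=0$. Also $\Delta_2=0$, because either $|\sigma|\in\{0,m\}$ or $\alpha_1=0$. Hence $\Phi(Y_\sigma)=c_{\rm wc}$.

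*Necessity of $R\le R^*(x)$.* Suppose that $c_{\rm all}=c_{\rm wc}$. By Theorem 1 and the two lemmas, there is a sequence of sets $Y_\sigma$ with $\Delta_1+\Delta_2\to0$. For each, choose $a^*$ with $u(a^*)=u^*$. The expected number of young nodes in $\sigma$ is then $Rx$.

The numbers $p_v$ range over a finite set, and the versions with $|q_v|\le\zeta$ have density at most $2\zeta/\gamma_c$. Since $\Delta_1\to0$, it follows that with probability $1-o(1)$, every selected node with $p_v<0$ is young and every selected node with $p_v>0$ is old.

Suppose that $\alpha_1>0$, so that $x\ge1$. Then $f$ is not constant, and $\Delta_2\to0$ forces $|\sigma|\in\{0,m\}$ with probability $1-o(1)$. Put $i=\lfloor\alpha_1/\beta_I\rfloor$. Up to probability $o(1)$, the event $\sigma=[m]$ implies $N\in\{i,i+1\}$. This event has probability $R+o(1)$, and the conditional mean of $N$ on it is $x+o(1)$. Thus, for every $y$,

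$$\Pr\{\sigma=[m],\,N=y\}\to R(1-|x-y|)^+. \tag{5}$$

The left side is at most $B_y(p)$, so $R\le R^*(x)$.

Suppose instead that $\alpha_1=0$, so that $x\le1$. Up to probability $o(1)$, every young selected node has $g_v=0$. It is then the only young node of a fully selected cluster, so

$$\Pr\{\sigma=[m],\,N=1\}\to Rx. \tag{6}$$

Hence $Rx\le B_1(p)+o(1)$. Counting old nodes gives $R(1-x/m)\le1-p$. Again $R\le R^*(x)$.

*Fixed collectors.* If $c_{\rm each}=c_{\rm wc}$, the same argument applies with $\sigma$ independent of $\xi$. Then $p=x/m\in(0,1)$. Now (5) is impossible, since $N$ takes at least three values with fixed positive probabilities. So is (6), whose left side is at most $RB_1(p)<Rmp=Rx$. ∎

The threshold has a simple meaning. When $x=1$, a worst cut needs a recent time window in which exactly one node of each selected cluster has failed. Asymptotically, the best window provides a fraction $(1-1/m)^{m-1}$ of such clusters. A larger collector cannot be assembled from them.

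## V. Discussion on the Size of the Gain

### A. A Closed Form for a Fixed Collector

Let $U_1<\dots<U_m$ be the order statistics of $m$ independent uniform variables on $[0,1]$. The blind rule that takes all current versions with probability $R$ has $F_Z(a)=Re^{-a}$. Its value is

$$c_{\rm os}=\frac Rm\sum_{j=1}^m\mathbb E\min\{\alpha,\ (j-1)\beta_I+\chi(U_j)\}. \tag{7}$$

Thus $c_{\rm each}\le c_{\rm os}$. Formula (1) is the same expression with $U_j$ replaced by a uniform variable on $[(j-1)/m,\,j/m]$. To decide when (7) is the capacity, we first reduce to collectors made of whole clusters.

**Lemma 3.** *In the expression for $c_{\rm each}$, it suffices to use blind rules with $\sigma\in\{\emptyset,[m]\}$.*

*Proof.* Take a blind rule and hold the function $F_Z$ fixed. Given $\xi$, the sum in (3) is a submodular function $\phi$ of the set of versions. Indeed, its term for $v$ is the indicator of $v\in Z$ times a nonincreasing submodular function of $Z\setminus\{v\}$.

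The law of $\xi$ is invariant under cyclic shifts of the node labels, and $\sigma$ is independent of $\xi$. We can therefore realize the $m$ shifted rules $(\sigma+i,Z^i)$ on the same pair $(\sigma,\xi)$. Let $Z_j$ contain the versions that lie in at least $j$ of the sets $Z^i$. The uncrossing inequality for submodular functions [10] gives $\sum_j\phi(Z_j)\le\sum_i\phi(Z^i)$.

Choose $j$ uniformly and independently from $[m]$. The set $Z_j$ has the same function $F_Z$, so its value is at most $\Phi(Z)$. It contains all current versions when $j\le|\sigma|$. That event is independent of $\xi$ and has probability at least $R$. ∎

Put

$$j_\alpha=\min\{m,\lceil\alpha/\beta_I\rceil\},\qquad \ell=\frac1m\sum_{g=0}^{m-1}\min\{\alpha,g\beta_I\}.$$

**Theorem 3.** *(a) If $Rj_\alpha\le m(1-R)$ and $c_{\rm os}\le\ell$, then $c_{\rm each}=c_{\rm os}$. Both conditions hold when $\lceil\alpha/\beta_I\rceil\le m(1-R)$.*

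*(b) If $m\ge3$ and $\gamma_c\le\alpha\le\beta_I$, then $c_{\rm each}=c_{\rm os}$ if and only if $R\le m/(m+1)$.*

*Proof.* (a) If $\lceil\alpha/\beta_I\rceil\le m(1-R)$, then $\ell\ge\alpha(1-j_\alpha/m)\ge R\alpha\ge c_{\rm os}$, which gives the second sentence. If $\alpha\le(1-R)\gamma_c$, then $c_{\rm os}=R\alpha=c_{\rm wc}$ and the claim holds. So assume $\alpha>(1-R)\gamma_c$.

Take a rule as in Lemma 3, in which the event $E=\{\sigma=[m]\}$ has probability $R$. Let $F_1\le R$ be the contribution of $E$ to $F_Z$. Let $y\le1-R$ be the density of first entries that occur outside $E$. Then $F_Z\le F_1+y$.

If a cluster has $s$ first entries, their numbers $h_v$ are at least $m-1,\dots,m-s$, so together they cost at least $s\ell$. Hence $\Phi(Z)\ge\Gamma(y)$, where

$$\Gamma(z)=z\ell+\frac1m\,\mathbb E\Big[\mathbf 1_E\sum_{v\in Z}\min\{\alpha,\ h_v\beta_I+\gamma_c(1-z-F_1(b_v))\}\Big].$$

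This function is concave on $[0,1-R]$, so it suffices to check the endpoints. The same count of first entries gives $\Gamma(1-R)\ge(1-R)\ell+R\ell\ge c_{\rm os}$.

For $\Gamma(0)$, let $\nu$ be the density of dead versions included on $E$. Then $F_1(a)\le Re^{-a}+\nu$. The $j$th youngest first entry has $h_v\ge j-1$ and is at least as old as the $j$th youngest current version. Its term is therefore at least the $j$th minimum in (7), less $\gamma_c\nu$. If $j>j_\alpha$, both equal $\alpha$ and nothing is lost.

The versions on $E$ that are not first entries also have density $\nu$, and each costs at least $\gamma_c(1-R)$. Thus

$$\Gamma(0)\ge c_{\rm os}+\gamma_c\nu\,(1-R-Rj_\alpha/m)\ge c_{\rm os}.$$

(b) Here $j_\alpha=1$, $\ell=\alpha(1-1/m)$, and

$$c_{\rm os}=R\ell+\frac{R\gamma_c}{m}\Big(1-R+\frac{R}{m+1}\Big).$$

If $R\le m/(m+1)$, the last term is at most $2\alpha(1-R)/m\le(1-R)\ell$, so (a) applies.

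Now let $R>m/(m+1)$, fix $0<\delta<T$, and start from the rule that gives (7). Consider the event that the cluster is selected, its two latest failures strike different nodes at ages below $\delta$, and the version killed by the latest failure has birth age above $T$. This event has some probability $\pi>0$. On it, add that dead version to $Z$.

The added version costs at most $\alpha$. The second youngest current version now has $h_v=0$, so its cost changes from $\alpha$ to at most $\gamma_c(1-R+\delta)$. Moreover, $F_Z$ rises by $\pi/m$ on $[\delta,T]$. This lowers the cost of the youngest version of every selected cluster whose latest failure lies in that interval. The total change in $\Phi$ is at most

$$\frac{\pi\gamma_c}{m}\Big(1-R+\delta-\frac Rm\big(e^{-m\delta}-e^{-mT}\big)\Big).$$

Since $R/m>1-R$, this is negative for small $\delta$ and large $T$. ∎

As an example, take the cluster size $m=10$ and the rate $R=0.85$ used in [2], with $\gamma_c\le\alpha\le\beta_I$ and $L\to\infty$. Then $x=1$ and $R^*(1)\approx0.387$, so both capacities exceed $c_{\rm wc}$. Theorem 3 and (1) give

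$$c_{\rm each}\approx0.765\,\alpha+0.0193\,\gamma_c,\qquad c_{\rm wc}\approx0.765\,\alpha+0.0164\,\gamma_c.$$

Under the fixed-collector criterion, the same file can be kept with about 15% less cross-cluster traffic.

### B. Large Clusters at High Rate

We now let $m\to\infty$, after $L\to\infty$, with $R=1-\rho/m$ for a fixed $\rho>0$. Thus $\rho$ is the limit of $(n-k)/L$. Theorem 3(b) shows that dead versions can lower the cut when $\rho<1$. Their effect is described by the following problem.

Let $w_1<w_2<\cdots$ be a unit-rate Poisson process, and put $w_0=0$. For a random index $J\ge1$ with $w_{J-1}$ bounded, define

$$G_J(w)=\mathbb E\,|\{i\ge J:w_i<w\}|,\qquad \Psi(J)=\mathbb E\sum_{j=1}^{J}\big(\rho+G_J(w_j)\big).$$

**Lemma 4.** *The minimum of $\Psi(J)$ is*

$$\theta(\rho)=\begin{cases}\dfrac34+\rho+\dfrac{\rho^2}{4}-\dfrac\rho2\ln\rho,&0<\rho\le1,\\[2mm]1+\rho,&\rho\ge1.\end{cases}$$

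*Proof.* Call $(w_j,w_{j+1})$, for $j\ge1$, a *gap*. Denote its endpoints by $d<b$ and its midpoint by $z$. Gaps have intensity $e^{-(b-d)}$ on $0<d<b$. So midpoints have intensity $1-e^{-2z}$, and right endpoints have intensity $1-e^{-b}$.

Let $D$ consist of the first $J-1$ gaps, and let $D'$ be an independent copy. Substituting $G_J(w)=w-\mathbb E|\{I'\in D':d(I')<w\}|$ gives

$$\Psi(J)=1+\rho+\mathbb E\sum_{I\in D}(\rho+b-e^{-d})-\mathbb E\,|\{(I,I')\in D\times D':d(I')<b(I)\}|.$$

Charge each pair in the last term to its member with the larger midpoint. To bound the charge, allow the other member to be any gap of its process. The expected number of gaps with midpoint below $z$ is $M(z)=z-(1-e^{-2z})/2$. A gap in the role of $I$ is charged at most $M(z)$. In the role of $I'$ it is charged at most $M(z)-(d-1+e^{-d})$, because gaps that end before $d$ do not count.

The two bounds sum to $b-e^{-d}+e^{-2z}$. Consequently,

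$$\Psi(J)\ \ge\ 1+\rho+\mathbb E\sum_{I\in D}(\rho-e^{-2z})\ \ge\ 1+\rho-\int_0^\infty(e^{-2z}-\rho)^+(1-e^{-2z})\,dz.$$

Both inequalities are equalities when $D$ consists of all gaps with $e^{-2z}>\rho$. The integral vanishes for $\rho\ge1$, and equals $(1-\rho^2)/4+(\rho/2)\ln\rho$ otherwise. ∎

**Theorem 4.** *Fix $\rho>0$. Let $m\to\infty$ with $R=1-\rho/m$, $\beta_I\ge\alpha$ and $\gamma_c=o(m\alpha)$. Put $c_0=R\alpha(1-1/m)$. Then*

$$c_{\rm wc}=c_0+\Big(\rho+\frac12+o(1)\Big)\frac{\gamma_c}{m^2},$$

*while both $c_{\rm all}$ and $c_{\rm each}$ equal*

$$c_0+\big(\theta(\rho)+o(1)\big)\frac{\gamma_c}{m^2}.$$

*Proof.* The first formula follows from (1). For the second, multiply all ages by $m$, so that the failures of a cluster form the process $(w_j)$. Put $Q(w)=m(1-F_Z(w/m))$. A version with $h_v\ge1$ costs $\alpha$. A version born at $w$ with $h_v=0$ costs $\min\{\alpha,\gamma_cQ(w)/m\}$.

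*Upper bound.* Let $J$ be optimal in Lemma 4. With probability $R$, independently of $\xi$, take all current versions and those killed at $w_1,\dots,w_{J-1}$. The versions born at $w_1,\dots,w_J$ have $h_v=0$, and there are $m-1$ others. Also $Q\le\rho+G_J$. This blind rule has value at most $c_0+\theta(\rho)\gamma_c/m^2$.

*Lower bound.* Take any rule, and write $\Phi(Z)=c_0+X\gamma_c/m^2$. We may assume $X\le\rho+2$, and the estimates below are uniform over such rules. Let $s$ count the current versions in $Z$, and let $H$ count the versions in $Z$ with $h_v\ge1$. Counting first entries gives

$$H\ge\min\{s,m-1\}\ge s(1-1/m).$$

Since $\mathbb Es\ge Rm$ and $\alpha\,\mathbb EH\le m\Phi(Z)\le\alpha(R(m-1)+o(1))$, we obtain

$$\mathbb E[H-s(1-1/m)]=o(1),\qquad\mathbb E(m-s)=\rho-o(1). \tag{8}$$

Moreover, the versions with $h_v=0$ contribute at most $X\gamma_c/m^2$ to $\Phi$.

By Markov's inequality, $\Pr\{s\le m/2\}=o(1)$. If $m/2<s<m$, or if $s=m$ and $H\ge m$, then $H-s(1-1/m)\ge1/2$. So $s=m$ and $H=m-1$ with probability $1-o(1)$.

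Fix $W$, and let $N_W$ count the failures up to age $W$. Call the outcome *good* if $s=m$, $H=m-1$, and these $N_W$ failures strike distinct nodes. This has probability $1-o(1)$. On a good outcome, let $w_J$ be the birth age of the youngest first entry. Otherwise put $J=1$. Define $G_J$ by the same formula as before.

On a good outcome, the $m-1$ oldest first entries are exactly the versions with $h_v\ge1$. A version born at $w_j\le W$ is current, so it lies in $Z$. If $j\le J$, it has $h_v=0$. If $j>J$, it has $h_v\ge1$, because the node failing at $w_J$ has not yet entered $Z$. It is therefore a first entry.

It follows that at age $w\le W$, at least $|\{i\ge J:w_i<w\}|$ nodes lie outside $Z$. On other outcomes, at least $m-s-N_W$ nodes do, and these outcomes contribute $o(1)$ to $\mathbb EN_W$. By (8), $Q(w)\ge\rho+G_J(w)-o(1)$ uniformly for $w\le W$. Since $\gamma_c/m=o(\alpha)$, we obtain

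$$X\ge\Psi_W-o(1),\qquad\text{where }\ \Psi_W=\mathbb E\sum_{1\le j\le J,\ w_j\le W}\big(\rho+G_J(w_j)\big). \tag{9}$$

It remains to remove the cutoff. Let $\pi=\Pr\{w_J>W\}$. For large $m$,

$$\rho\,\mathbb E[N_W\mathbf 1_{w_J>W}]\le\Psi_W\le\rho+3,$$

and hence $\pi\le2(\rho+3)/(\rho W)+\Pr\{N_W<W/2\}$.

Put $J'=\max\{1,\min\{J,N_W\}\}$, an index to which Lemma 4 applies. For $w\le W$, the counts that define $G_{J'}(w)$ and $G_J(w)$ differ by at most one. They differ only if $w_J>W$ and there is no failure in $[w,W]$. Thus $G_{J'}(w)\le G_J(w)+\min\{\pi,e^{-(W-w)}\}$, and

$$\theta(\rho)\le\Psi(J')\le\Psi_W+\int_0^\infty\min\{\pi,e^{-y}\}\,dy+\mathbb E[(\rho+w_1)\mathbf 1_{w_1>W}].$$

Let $m\to\infty$ and then $W\to\infty$. The last two terms vanish, so (9) gives $\liminf X\ge\theta(\rho)$. ∎

The constant $c_0$ is the value of (1) with no cross-cluster traffic. The second term in Theorem 4 is small compared with $c_0$, but it is the entire benefit of that traffic. To obtain the same benefit, a worst-case design needs asymptotically $\theta(\rho)/(\rho+1/2)$ times as much of it. This factor equals $4/3$ at $\rho=1$ and tends to $3/2$ as $\rho\to0$. Ignoring dead versions would give the incorrect limit $2$.

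## VI. Conclusion

This paper determined the capacity of clustered storage under independent Poisson failures, in the limit of many clusters, as the value of a single-cluster optimization problem. At interior points, the worst-case formula of Sohn et al. remains exact for the any-$k$-out-of-$n$ property up to the rate $R^*(x)$, and is strictly too small above that rate. For a collector fixed in advance, it is too small at every interior point. The gain was computed in the two regimes of Section V. A closed form for the all-collector capacity above the threshold, at a fixed cluster size, remains open.
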